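\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}

\newtheorem{prop}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ao}{\alpha^{\circ}}

\begin{document}
\title{Optimal Hierarchies in Fully Coordinated\\ Multi-carrier Energy Efficient Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-level power control game of Wiecek, Haddad, Habachi and Hayel, $N$ users take turns choosing among $K\ge N$ carriers. Their ordering algorithm guarantees every user a fraction $\alpha^*$ of the best energy efficiency available to that user, and gives an equilibrium when $\alpha^*$ is large enough. How large can such a fraction be, and what does it cost in total efficiency? We give a polynomial-time ordering algorithm that attains the largest fraction possible without carrier sharing, and finds an equilibrium without sharing whenever one exists. We then determine its performance in large systems. For independent Rayleigh fading, $N$ proportional to $K$ and the usual efficiency function, the largest fraction that any power control can give to all users converges to $2/3$. If the users also have equal rates and mean gains, then with probability tending to one our algorithm reaches this limit with a power control that is both an exact equilibrium and an exact social optimum. If the products of rate and mean gain differ by at most a fixed factor $\Delta$, the same holds with the fraction $(1+\Delta)/(1+2\Delta)$, which is sharp for social optima. In contrast, when $N=K$, the fraction achieved by both earlier algorithms tends to zero, and so does the probability that they find an equilibrium.
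\end{abstract}

\begin{IEEEkeywords}
Spectrum coordination, energy efficiency, power control game, random assignment, fairness.
\end{IEEEkeywords}

\section{Introduction}

A transmitter that maximizes the number of bits delivered per joule needs only one carrier \cite{meshkati}. When there are at least as many carriers as users, interference can therefore be avoided altogether. A simple way to do so is to rank the users and let each in turn take its best idle carrier. The outcome depends heavily on the ranking. A user near the bottom may be left with a very poor carrier, and will then prefer to transmit on an occupied one.

Wiecek \emph{et al.} \cite{source} proposed two algorithms for choosing the ranking, called $\delta$-OCSC and $\delta$-MCSC. Their main result \cite[Prop.~3]{source} involves a level $\alpha^*$ computed from the sorted channel gains, and has four parts. Each user obtains at least $\alpha^*$ times its largest possible utility. The outcome is a $\frac{1-\alpha^*}{\alpha^*}$-equilibrium. The total utility is at least $\alpha^*$ times the social optimum. Finally, the outcome is an exact equilibrium if $\alpha^*>1/(1+\gamma^*)$, where $\gamma^*$ is the energy-optimal signal to interference plus noise ratio (SINR).

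This result leaves open how large $\alpha^*$ is under fading, and how far it lies from what can be achieved. We strengthen all four parts and answer both questions for large systems.

\section*{Related Work}

The utility used here is due to Goodman and Mandayam \cite{goodman}. Meshkati \emph{et al.} \cite{meshkati} extended it to several carriers and derived the best responses and the equilibrium conditions. The hierarchical game with two users was solved in \cite{twocarrier,twouser}. In particular, \cite{twouser} shows that coordination can fail only if both users strongly prefer the same carrier. Such pairs of users also determine our constants.

Choosing carriers in turn is known in economics as serial dictatorship. Every Pareto optimal assignment, and hence every maximum-weight one, arises from some order \cite{abdul,caragiannis}. Bottleneck and maximum-weight assignments can be found in polynomial time \cite{burkard}. Our algorithm combines these classical tools, and the main novelty of the paper lies in its analysis.

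For rate utilities under Rayleigh fading, a greedy assignment has asymptotically optimal expected sum-rate \cite{naparstek}. Bistritz and Leshem \cite{bistritz} designed a game with equilibria in which every user gets a fraction $1-o(1)$ of its best rate. Rates are logarithmic in the gain, so constant factors in the gain disappear there. Energy efficiency is linear in the gain, and we will see that the fraction $1-o(1)$ is out of reach. Glazner and Leshem \cite{glazner} found the asymptotic max-min value for i.i.d.\ utilities. That value measures the worst user in absolute terms, whereas \cite{source} compares each user with its own best carrier.

For maximum-weight assignments with unbounded random entries, the total value is studied in \cite{lifshits}. We need control of every single user. Results of that kind are known for bounded entries: Frieze and Sorkin \cite{frieze} bound the worst edge of the optimum, and Hassidim and Romm \cite{hassidim} bound the dispersion of the dual prices. The latter also point out the outliers that exponential entries create.

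\section*{Contributions}

\begin{itemize}
\item For arbitrary gains, we give an algorithm that attains the optimal level $\ao\ge\alpha^*$ among power controls without sharing. It finds an equilibrium without sharing whenever there is one (Proposition~\ref{prop:main}).
\item For independent fading with a Weibull-type tail and $N=K^{\lambda+o(1)}$ users, $\frac12<\lambda\le1$, we find the limit of $\ao$. It is $2/3$ for Rayleigh fading and $\lambda=1$. For statistically identical users, the maximum-weight assignment itself attains this limit. We also find the sharp constant for users with boundedly different rates and mean gains. Under a condition met by the usual efficiency function and fading laws, the output is then an exact equilibrium and an exact social optimum with probability tending to one (Proposition~\ref{prop:fading}).
\item For the same fading laws and $N=K$, every ordering rule that sees only sorted gains has a level tending to zero. This covers both algorithms of \cite{source} (Proposition~\ref{prop:blind}).
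\end{itemize}

Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:game} the game. Sec.~\ref{sec:alg} gives the algorithm and its guarantees for fixed gains. Sec.~\ref{sec:fading} treats fading channels, and Sec.~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Model and Notations}

The users $U=\{1,\dots,N\}$, $N\ge2$, have access to $K\ge N$ carriers. On carrier $k$, user $n$ has gain $g_n^k>0$ and power $p_n^k\ge0$. A \emph{hierarchy} is an ordering $\pi$ of the users, with $\pi(1)$ at the top. With noise variance $\sigma^2$, the SINR is
\[
\gamma_n^k=\frac{g_n^kp_n^k}{\sigma^2J_n^k},\qquad
J_n^k=1+\frac1{\sigma^2}\sum_{m\in I(n)}g_m^kp_m^k .
\]
In \cite{source}, $I(n)$ is the set of users above $n$. In \cite{twouser}, interference is mutual, that is, $I(n)=U\setminus\{n\}$. All our results hold under both conventions. A carrier is \emph{shared} if at least two users put positive power on it.

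\subsection{Network energy efficiency analysis}

User $n$ has rate $R_n>0$ and utility
\[
u_n=\frac{R_n\sum_kf(\gamma_n^k)}{\sum_kp_n^k},
\]
with $u_n=0$ if the user is silent. The efficiency function $f$ is increasing and sigmoidal with $f(0)=0$, and $f(x)/x$ has a unique maximizer $\gamma^*>0$. Put
\[
c_n^k=\frac{R_nf(\gamma^*)g_n^k}{\gamma^*\sigma^2},\qquad
\bar c_n=\max_kc_n^k,\qquad \rho_n^k=\frac{c_n^k}{\bar c_n}.
\]
Thus $c_n^k$ is the best utility of user $n$ when alone on carrier $k$, and $\bar c_n$ is the largest utility it can ever obtain.

Let $\varphi(x)=\frac{f(x)/x}{f(\gamma^*)/\gamma^*}\le1$. Two constants depending only on $f$ will be needed:
\[
\theta=\frac1{1+\gamma^*},\qquad
\eta=\sup_{x>0}\min\Big\{\varphi(x),\frac1{1+x}\Big\}\ge\theta .
\]
By the \emph{usual} efficiency function we mean $f(x)=(1-e^{-x})^{100}$, as in \cite{source}. It has $\theta\simeq0.134$ and $\eta\le1/4$. Indeed, $1/(1+x)\le1/4$ for $x\ge3$. For $x\le3$ we have $f(x)/x\le(1-e^{-3})^{99}<0.007$, while $f(7)/7>0.12$.

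\section{The multi-level game theoretic formulation}\label{sec:game}

Given a hierarchy, a power control is an \emph{$\epsilon$-equilibrium} if no user can get more than $1+\epsilon$ times its utility by changing its own powers. For $\epsilon=0$ it is an \emph{equilibrium}. When only higher users interfere, followers do not affect their leaders, so this is also the condition for optimal sequential play. The \emph{social optimum} is the supremum of $\sum_nu_n$ over all hierarchies and all power controls, with or without sharing.

The best response is known from \cite{meshkati,source}. We use it in the following form.

\begin{prop}\label{prop:br}
The utility of a non-silent user $n$ is the average, with weights $p_n^k$, of the numbers $c_n^k\varphi(\gamma_n^k)/J_n^k$ over the carriers it uses. Hence a best response has value $\max_kc_n^k/J_n^k$, and has SINR $\gamma^*$ on each carrier it uses.
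\end{prop}

This follows from the identity $R_nf(\gamma_n^k)/p_n^k=c_n^k\varphi(\gamma_n^k)/J_n^k$.

\section{Proposed Spectrum Coordination Algorithm}\label{sec:alg}

An \emph{assignment} is an injective map $\kappa$ from users to carriers. In the \emph{coordinated power control} of $\kappa$, user $n$ transmits only on $\kappa(n)$, with power $\gamma^*\sigma^2/g_n^{\kappa(n)}$, and gets $c_n^{\kappa(n)}$. The \emph{level} of $\kappa$ and the optimal level are
\[
\alpha(\kappa)=\min_n\rho_n^{\kappa(n)},\qquad \ao=\max_\kappa\alpha(\kappa).
\]
The output of $\delta$-OCSC is an assignment, so the level $\alpha^*$ that it guarantees is at most $\ao$. We keep the access mechanism of \cite{source} and change only the way the hierarchy is chosen.

\begin{algorithm}[$\pi$-CSC \cite{source}]
The users $\pi(1),\dots,\pi(N)$ each take in turn a best carrier among those still idle. They then apply the coordinated power control of the resulting assignment.
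\end{algorithm}

The level determines the distance from equilibrium exactly. We write $x^+=\max\{x,0\}$.

\begin{prop}\label{prop:gap}
Let $\kappa$ be an assignment and $\epsilon(\kappa)=(\theta/\alpha(\kappa)-1)^+$. Under no hierarchy is its coordinated power control an $\epsilon$-equilibrium with $0\le\epsilon<\epsilon(\kappa)$. If $\kappa$ is an outcome of $\pi$-CSC, it is an $\epsilon(\kappa)$-equilibrium under $\pi$.
\end{prop}

See Appendix~\ref{app:gap} for the proof.

\subsection{The $a$-Exact Complete Spectrum Coordination Algorithm ($a$-ECSC Algorithm)}

The parameter $a\in(0,1]$ is the level requested by the designer.

\begin{algorithm}[$a$-ECSC]\leavevmode
\begin{enumerate}
\item Compute $\ao$ and set $\hat\alpha=\min\{a,\ao\}$.
\item Find an assignment $\kappa$ maximizing $\sum_nc_n^{\kappa(n)}$ subject to $\alpha(\kappa)\ge\hat\alpha$.
\item For $i=1,\dots,N$, let $\pi(i)$ be an unranked user $n$ for whom $\kappa(n)$ is a best carrier outside $\{\kappa(\pi(j)):j<i\}$.
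\item Run $\pi$-CSC, breaking ties in favor of $\kappa$.
\end{enumerate}
\end{algorithm}

For $S\subseteq U$, let $W(S)$ be the maximum of $\sum_{n\in S}c_n^{\kappa(n)}$ over injective maps $\kappa$ on $S$. Define
\[
s_n=W(U)-W(U\setminus\{n\}),\qquad \mu=\min_n\frac{s_n}{\bar c_n}.
\]
We call $s_n$ the \emph{marginal contribution} of user $n$.

\begin{prop}\label{prop:main}
For all gains, the $a$-ECSC Algorithm is well defined and uses $O(N^2K\log K)$ arithmetic operations. Its output has the following properties.
\begin{enumerate}
\item Each user $n$ gets at least $\hat\alpha\,\bar c_n$. Moreover, $\min_nu_n/\bar c_n$ is at most $\ao$ for every power control without sharing, and at most $\max\{\ao,\eta\}$ for every power control.
\item It is a $(\theta/\hat\alpha-1)^+$-equilibrium. If $a\ge\theta$, no coordinated power control is an $\epsilon$-equilibrium with a smaller $\epsilon$.
\item Its total utility is at least $\hat\alpha$ times the social optimum. If $\mu\ge\max\{a,\eta\}$, it equals the social optimum, and each user $n$ gets at least $\mu\,\bar c_n$.
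\item An equilibrium without sharing exists for some hierarchy if and only if $\ao\ge\theta$. In that case the output is one, for every $a\ge\theta$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:main}. With $a=1$, each part implies the part of \cite[Prop.~3]{source} with the same number.

\begin{remark}
The algorithm must know which gain belongs to which carrier, while those of \cite{source} rank the users from sorted gains alone. Proposition~\ref{prop:blind} shows that sorted gains are not enough. Our worst-case operation count is also higher than the quadratic one of \cite{source}. If the $c_n^k$ are integers bounded by a polynomial in $K$, the randomized flow algorithm of \cite{chen} performs steps 1) and 2) in time $(NK)^{1+o(1)}$. Steps 3) and 4) take time $O(NK\log K)$ with sorted lists.
\end{remark}

\section{Results for Fading Channels}\label{sec:fading}

Throughout this section we make two assumptions.
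\begin{itemize}
\item[(F1)] $g_n^k=d_nh_n^k$, where the $d_n>0$ are deterministic. The $h_n^k$ are i.i.d.\ copies of a positive variable $h$ with a continuous distribution function, and $-\ln\PP(h>x)\sim x^\beta$ as $x\to\infty$ for some $\beta>0$.
\item[(F2)] $K\to\infty$, $N\le K$ and $\ln N/\ln K\to\lambda\in(\frac12,1]$.
\end{itemize}
Up to a scale factor, which can be absorbed in $d_n$, the power gains of Rayleigh, Rician and Nakagami channels satisfy (F1) with $\beta=1$. Their amplitudes satisfy it with $\beta=2$. By \emph{Rayleigh fading} we mean exponential $h$. Any load proportional to $K$, including $N=K$, has $\lambda=1$.

The \emph{weight} of user $n$ is $w_n=R_nd_n$. The weights may depend on $K$. They have \emph{spread} at most $\Delta$ if $\max_nw_n\le\Delta\min_nw_n$. The function $f$, the law of $h$ and the numbers $a$ and $\Delta$ are fixed. We write w.h.p.\ for ``with probability tending to one''.

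\subsection{The $a$-ECSC Algorithm}

For $\Delta\ge1$, let $x_\Delta>1$ be the root of
\begin{equation}\label{eq:root}
x^\beta+\Big(1+\frac{x-1}{\Delta}\Big)^\beta=1+2\lambda,
\end{equation}
and put $\alpha_\Delta=1/x_\Delta$. Then
\[
\alpha_1=\Big(\frac2{1+2\lambda}\Big)^{1/\beta},\qquad \alpha_\Delta>(2\lambda)^{-1/\beta},
\]
and $\alpha_\Delta=(1+\Delta)/(1+2\lambda\Delta)$ when $\beta=1$. Our main result is the following.

\begin{prop}\label{prop:fading}
Assume (F1) and (F2). For arbitrary weights:
\begin{enumerate}
\item $\ao\to\alpha_1$ in probability. If $\eta\le\alpha_1$, the supremum of $\min_nu_n/\bar c_n$ over all hierarchies and power controls has the same limit.
\item If $\theta<\alpha_1$ and $a\ge\theta$, the output of $a$-ECSC is w.h.p.\ an equilibrium. If $\theta>\alpha_1$, then w.h.p.\ there is no equilibrium without sharing.
\item If $a<\alpha_1$, the total utility of the output, divided by $\sum_n\bar c_n$, tends to $1$ in probability.
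\end{enumerate}
For weights of spread at most $\Delta$:
\begin{enumerate}\setcounter{enumi}{3}
\item For each $\varepsilon>0$, w.h.p.\ $\mu\ge\alpha_\Delta-\varepsilon$. If $\theta\le a<\alpha_\Delta$ and $\eta<\alpha_\Delta$, then w.h.p.\ the output is an exact equilibrium, attains the social optimum exactly, and has level at least $\alpha_\Delta-\varepsilon$.
\item The constant $\alpha_\Delta$ is sharp. If $\lfloor N/2\rfloor$ users have weight $1$ and the others have weight $\Delta$, the level of the assignment maximizing $\sum_nc_n^{\kappa(n)}$ tends to $\alpha_\Delta$ in probability.
\end{enumerate}
\end{prop}

The proof occupies Appendices~\ref{app:lemmas} and~\ref{app:fading}. For the usual efficiency function and $\beta\ge1$, we have $\theta\le\eta\le\frac14<\frac12<\alpha_\Delta$. So part 4) applies with $a=\theta$ for every $\Delta$. In particular:

\begin{corol}
Take the usual efficiency function, independent Rayleigh fading, $\lambda=1$ and weights of spread at most $\Delta$. For each $\varepsilon>0$, the output of $\theta$-ECSC is w.h.p.\ an exact equilibrium and an exact social optimum in which
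\[
u_n\ge\Big(\frac{1+\Delta}{1+2\Delta}-\varepsilon\Big)\bar c_n\quad\text{for every }n.
\]
For equal weights the constant is $2/3$. W.h.p.\ no power control gives every user $(2/3+\varepsilon)\bar c_n$.
\end{corol}

The value $2/3$ has a simple explanation when $N=K$. The best gain of a typical user is about $\ln K$. There are about $K^3$ ways to choose two users and a carrier, and both gains exceed $x\ln K$ with probability $K^{-2x}$. So some carrier has gain about $\frac32\ln K$ for two users, and one of them must settle for about $\ln K$.

The harder task is to show that maximizing the total treats nobody worse than that, even with no carrier to spare. We prove that every user's marginal contribution is asymptotically at least its typical best utility (Lemma~\ref{lem:marg}).

\subsection{Rules based on sorted gains}

Suppose the users are served one at a time, each taking its best idle carrier. Before each step, the rule sees for every user the sorted list of that user's gains on the idle carriers, without carrier labels. Call the rule \emph{blind} if it selects the next user from the current and past lists and independent random bits only. Both $\delta$-OCSC and $\delta$-MCSC are blind, for every $\delta$.

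\begin{prop}\label{prop:blind}
Assume (F1) and $N=K\to\infty$. For any blind rule, the level of the resulting assignment tends to $0$ in probability. Hence, for each fixed $\epsilon\ge0$, its coordinated power control is w.h.p.\ not an $\epsilon$-equilibrium. In particular, $\alpha^*\to0$ in probability.
\end{prop}

This is proved in Appendix~\ref{app:blind}.

\begin{remark}
In the simulations of \cite{source}, $\delta$-OCSC finds an exact equilibrium in $98\%$ of cases. Proposition~\ref{prop:blind} does not contradict a measurement at a fixed size. It shows that this success rate cannot persist as a fully loaded system grows.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under independent Rayleigh fading at full load, a better choice of hierarchy raises the limiting guarantee for the worst user from $0$ to $2/3$. For the usual efficiency function no power control does better. If the users also have equal weights, this guarantee is w.h.p.\ obtained at an equilibrium, with no loss in total energy efficiency. The fading results are asymptotic, and we have not estimated their speed of convergence. Correlated carriers, and the amount of feedback needed to compute the hierarchy, remain to be studied.

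\appendix

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}

\begin{proof}
In a coordinated power control, every $J_n^k$ equals $1$ or $1+\gamma^*$. By Proposition~\ref{prop:br}, each user $n$ can therefore obtain at least $\theta\bar c_n$. Applied to a user with $\rho_n^{\kappa(n)}=\alpha(\kappa)$, this gives the first claim.

Now let $\kappa$ be an outcome of $\pi$-CSC. A carrier held by a user above $n$ has $J_n^k=1+\gamma^*$, so it offers at most $\theta\bar c_n$. Every other carrier was idle at the turn of $n$, so it offers at most $c_n^{\kappa(n)}$. The best response thus improves the utility by a factor of at most $\max\{1,\theta/\rho_n^{\kappa(n)}\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

We use two classical facts about assignments with nonnegative entries.
\begin{itemize}
\item[(A1)] The marginal contributions are part of an optimal dual solution \cite{leonard}. That is, there are $v_k\ge0$ with $s_n+v_k\ge c_n^k$ for all $n,k$, and $\sum_ns_n+\sum_kv_k=W(U)$.
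\item[(A2)] Users are substitutes \cite{shapley}. That is, for $n\in S$, the difference $W(S)-W(S\setminus\{n\})$ does not increase when users are added to $S$.
\end{itemize}
By (A1), every assignment $\kappa$ of total $W(U)$ satisfies
\begin{equation}\label{eq:slack}
c_n^{\kappa(n)}=s_n+v_{\kappa(n)}\ge s_n\quad\text{for all }n.
\end{equation}
In particular, its level is at least $\mu$.

\begin{proof}
Suppose that step 3) gets stuck. Then each unranked user strictly prefers to its own carrier one that is unused by $\kappa$ or held by another unranked user. Following these preferences leads to an unused carrier or to a cycle. Moving users along that path or cycle helps each of them and affects nobody else. This keeps the constraint of step 2) and increases the total, a contradiction. So $\pi$ is well defined, and step 4) returns $\kappa$.

Step 1) is a binary search over the values $\rho_n^k$, with one bipartite matching computation for each value tested. Step 2) is one weighted assignment problem. Each of these computations, and step 3), takes $O(N^2K)$ operations \cite{burkard}.

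Next consider any hierarchy and any power control. By Proposition~\ref{prop:br}, each non-silent user $n$ uses a carrier $k(n)$ such that
\begin{equation}\label{eq:onecarrier}
u_n\le t_nc_n^{k(n)},\qquad t_n=\varphi(\gamma_n^{k(n)})/J_n^{k(n)}\le1 .
\end{equation}
Suppose $k(m)=k(n)=k$ with $m$ above $n$, and let $x=\gamma_m^k$. Then $t_m\le\varphi(x)$. Also $J_n^k\ge1+g_m^kp_m^k/\sigma^2\ge1+x$, so $t_n\le1/(1+x)$. Hence $\min\{t_m,t_n\}\le\eta$, and
\begin{equation}\label{eq:distinct}
\text{users with }t_n>\eta\text{ have distinct carriers }k(n).
\end{equation}

\emph{Part 1).} The first claim is the constraint of step 2). For the others, let $\alpha=\min_nu_n/\bar c_n>0$. By \eqref{eq:onecarrier}, $t_n\ge\alpha$ and $\rho_n^{k(n)}\ge\alpha$ for all $n$. If no carrier is shared, or if $\alpha>\eta$, the map $n\mapsto k(n)$ is injective. Then $\alpha\le\ao$.

\emph{Part 2).} Apply Proposition~\ref{prop:gap}, and note that $(\theta/\hat\alpha-1)^+=(\theta/\ao-1)^+$ when $a\ge\theta$.

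\emph{Part 3).} The social optimum is at most $\sum_n\bar c_n$, which gives the first claim. If $\mu\ge a$, then by \eqref{eq:slack} an assignment of total $W(U)$ is feasible in step 2). So the output has total $W(U)$ and level at least $\mu$.

Suppose also that $\mu\ge\eta$, and take any hierarchy and power control. A user with $t_n>\eta$ has $u_n\le s_n+v_{k(n)}$ by (A1). Any other user, silent or not, has $u_n\le\eta\bar c_n\le s_n$. By \eqref{eq:distinct},
\[
\sum_nu_n\le\sum_ns_n+\sum_kv_k=W(U).
\]

\emph{Part 4).} If $\ao\ge\theta$ and $a\ge\theta$, the output is an equilibrium by part 2). Conversely, take an equilibrium without sharing. By Proposition~\ref{prop:br}, each used carrier has received power $\gamma^*\sigma^2$. So all $J_n^k$ are at most $1+\gamma^*$, and $u_n\ge\theta\bar c_n$ for all $n$. Part 1) gives $\ao\ge\theta$.
\end{proof}

\subsection{Three lemmas on random assignments}\label{app:lemmas}

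For a square matrix $X$ and a set $A$ of cells, $X(A)$ is the sum of the entries in $A$. We view cells as edges between rows and columns. Let $V(X)$ be the maximum of $X(M)$ over perfect matchings $M$. Let $X^{(i,j)}$ be $X$ with row $i$ and column $j$ removed.

The first lemma says that many row--column pairs can be removed at little cost. Its proof counts in two ways whether a few resampled entries enter the optimum, an idea related to the sampling lemma of \cite{gartner}.

\begin{lemma}\label{lem:cheap}
Let $X$ be an $L\times L$ matrix of independent entries with continuous distribution functions. Suppose that every cell $e$ satisfies
\[
\PP(X_e>\tau^+)\le\frac1{20L},\qquad
\frac{100}L\le\PP(X_e\ge\tau^-)\le\frac DL,
\]
and that $Q=D\ln^2L\le L/4$. Call $(i,j)$ \emph{cheap} if $V(X)-V(X^{(i,j)})\le\tau^+$. Then the probability that fewer than $L^2/(8Q^2)$ cells are cheap is $e^{-\Omega(\ln^2L)}$, with absolute implied constants.
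\end{lemma}

\begin{proof}
Let $T=[\tau^-,\tau^+]$, $r_e=\PP(X_e\in T)>0$ and $q=(\ln^2L)/L$. Form a set $S$ by including each cell $e$ with probability $qr_e$, independently of the other cells and of $X$. Obtain $X'$ from $X$ by replacing the entry in each $e\in S$ with a fresh sample from the law of $X_e$ conditioned on $T$. Let $M$ and $M'$ be the optimal matchings of $X$ and $X'$, which are almost surely unique. We bound $\PP(S\cap M'=\emptyset)$ from both sides.

\emph{Step 1: with probability $1-e^{-\Omega(L)}$, at least $L/4$ cells of $M'$ have $X'_e\in T$.} The entries of $X'$ are independent, with $\PP(X'_e>\tau^+)\le1/(20L)$ and $\PP(X'_e\ge\tau^-)\ge100/L$. By Chernoff's bound, the probability that at least $L/4$ entries exceed $\tau^+$ is at most $(e/5)^{L/4}$.

Suppose that at least $L/2$ cells of $M'$ have entries below $\tau^-$. On these cells, draw an arc $e\to e'$ when the entry of $X'$ in the row of $e$ and the column of $e'$ is at least $\tau^-$. A directed cycle would improve $M'$. So the cells can be ordered with all arcs pointing forward. The rows of the last $\lfloor L/4\rfloor$ cells and the columns of the first $\lfloor L/4\rfloor$ cells then form a block with all entries below $\tau^-$. The probability that such a block exists is at most
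\[
4^L\exp\big(-100\lfloor L/4\rfloor^2/L\big)=e^{-\Omega(L)}.
\]

\emph{Step 2: the upper bound.} Given $X'$, the events $\{e\in S\}$ are independent. The law of $X'_e$ conditioned on $T$ is the same whether or not $e\in S$. So a cell with $X'_e\in T$ belongs to $S$ with conditional probability
\[
\frac{qr_e}{qr_e+(1-qr_e)r_e}\ge\frac q{1+q}.
\]
Since $M'$ is a function of $X'$, Step 1 gives
\begin{equation}\label{eq:upper}
\PP(S\cap M'=\emptyset)\le(1+q)^{-L/4}+e^{-\Omega(L)}=e^{-\Omega(\ln^2L)}.
\end{equation}

\emph{Step 3: a sufficient condition for $S\cap M'=\emptyset$.} Say that $S$ \emph{spans} $(i,j)$ if it meets both row $i$ and column $j$. We claim that if $S\cap M=\emptyset$ and $S$ spans no cheap cell, then $S\cap M'=\emptyset$.

Otherwise, some alternating cycle $Z$ of $M\triangle M'$ contains $l\ge1$ cells of $S$. Deleting them splits $Z$ into $l$ paths. Each path $P$ begins and ends with an edge of $M$. It therefore joins a row $i$ to a column $j$, and $S$ spans $(i,j)$. The set $M\triangle P$ is a perfect matching of $X^{(i,j)}$, so
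\[
X(P\cap M)-X(P\setminus M)\ge V(X)-V(X^{(i,j)})>\tau^+ .
\]
Summing over the paths,
\[
X(Z\cap M)-X\big((Z\cap M')\setminus S\big)>l\tau^+\ge X'(Z\cap S).
\]
As $X'=X$ outside $S$, this says $X'(Z\cap M)>X'(Z\cap M')$. This contradicts the optimality of $M'$ and proves the claim.

\emph{Step 4: the lower bound.} Fix a matrix $X$ with fewer than $L^2/(8Q^2)$ cheap cells. Each cell lies in $S$ with probability at most $Q/L^2$. So $S$ meets $M$ with probability at most $Q/L\le1/4$. A given cell is spanned with probability at most $Q/L^2+(Q/L)^2\le2Q^2/L^2$. So $S$ spans some cheap cell with probability at most $1/4$. By Step 3, $\PP(S\cap M'=\emptyset\mid X)\ge1/2$. The probability of such an $X$ is therefore at most twice the bound in \eqref{eq:upper}.
\end{proof}

From now on, let $b=(\ln K)^{1/\beta}$. By (F1), for each fixed $x>0$,
\begin{equation}\label{eq:tail}
\PP(h>xb)=K^{-x^\beta+o(1)}.
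\end{equation}
Multiplying all utilities by one constant, we may assume $c_n^k=w_nh_n^k$ and $\min_nw_n=1$.

\begin{lemma}\label{lem:marg}
Assume (F1), $N\le K\to\infty$ and $1\le w_n\le\Delta$. For each $\varepsilon\in(0,1)$, w.h.p.\ $s_n\ge(1-\varepsilon)w_nb$ for all $n$.
\end{lemma}

\begin{proof}
Add $K-N$ independent users of weight $1$. By (A2), no $s_n$ increases, so we may assume $N=K$. Put $X_{nk}=w_n(h_n^k-b)$ and $\varepsilon'=\varepsilon/(3\Delta)$. Choose $\zeta>0$, and then $\xi\in(0,\varepsilon']$, such that
\[
(1-\varepsilon')^\beta<1-4\zeta,\qquad(1-\Delta\xi)^\beta>1-\zeta .
\]
Let $\tau^\pm=\pm\Delta\xi b$. Each entry satisfies $\PP(X_e>\tau^+)\le\PP(h>(1+\xi)b)$ and
\[
\PP\big(h\ge(1-\xi)b\big)\le\PP(X_e\ge\tau^-)\le\PP\big(h\ge(1-\Delta\xi)b\big).
\]

Fix $(n,k)$ and let $Y=X^{(n,k)}$. By \eqref{eq:tail}, Lemma~\ref{lem:cheap} applies to $Y$ for large $K$, with $L=K-1$ and $D=K^\zeta$. So, except with probability $e^{-\Omega(\ln^2K)}$, the matrix $Y$ has at least $2K^{2-3\zeta}$ cheap cells. In that case, at least $K^{1-3\zeta}$ of its rows contain at least $K^{1-3\zeta}$ cheap cells each.

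The gains in row $n$ and column $k$ are independent of each other and of $Y$. Each exceeds $(1-\varepsilon')b$ with probability at least $K^{-1+4\zeta}$. Reveal column $k$ first. Except with probability $\exp(-K^\zeta)$, one of the rows just found, say $i$, has $h_i^k>(1-\varepsilon')b$. Then reveal row $n$. Except with the same probability, some cheap cell $(i,j)$ has $h_n^j>(1-\varepsilon')b$. Hence
\[
V(X)\ge X_{nj}+X_{ik}+V(Y^{(i,j)})\ge V(Y)-3\Delta\varepsilon'b .
\]
By a union bound, w.h.p.\ $V(X)\ge V(X^{(n,k)})-\varepsilon b$ for all $K^2$ pairs $(n,k)$. Finally,
\begin{align*}
W(U)&=V(X)+b\textstyle\sum_mw_m,\\
W(U\setminus\{n\})&=\max_kV(X^{(n,k)})+b\textstyle\sum_{m\ne n}w_m .
\end{align*}
So $s_n\ge w_nb-\varepsilon b\ge(1-\varepsilon)w_nb$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Assume (F1) and (F2), and fix $x,y>1$ and $\varepsilon>0$. Call $(n,m,k)$ an \emph{$(x,y)$-conflict} if $n\ne m$, $h_n^k>xb$ and $h_m^k>yb$.
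\begin{enumerate}
\item[(a)] If $x^\beta+y^\beta>1+2\lambda$, then w.h.p.\ there is no $(x,y)$-conflict.
\item[(b)] Let $x^\beta+y^\beta<1+2\lambda$, and fix a set $U_1$ of $\lfloor N/2\rfloor$ users. Then w.h.p.\ there is an $(x,y)$-conflict with $n\in U_1$, $m\notin U_1$ and $h_n^j,h_m^j\le(1+\varepsilon)b$ for all $j\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expected number of conflicts is $K^{1+2\lambda-x^\beta-y^\beta+o(1)}$, which proves (a).

For (b), both $N\PP(h>xb)$ and $N\PP(h>yb)$ tend to $0$. So a given carrier has a conflict with $n\in U_1$ and $m\notin U_1$ with probability $r=K^{2\lambda-x^\beta-y^\beta+o(1)}$. Here $r\to0$ and $Kr\to\infty$. The carriers are independent, so w.h.p.\ such a carrier exists.

Let $k$ be the first one. Condition on $k$ and on the gains on $k$, and pick such a pair $n,m$. Every other column is either unconditioned or conditioned on an event of probability $1-r\ge1/2$. So the probability that $n$ or $m$ has another gain above $(1+\varepsilon)b$ is at most $4K\PP(h>(1+\varepsilon)b)$, which tends to $0$.
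\end{proof}

\subsection{Proof of Proposition \ref{prop:fading}}\label{app:fading}

\begin{proof}
We start with part 4), on which parts 1)--3) rely. Write $x_0=x_\Delta$ and $y_0=1+(x_0-1)/\Delta$, so that $x_0^\beta+y_0^\beta=1+2\lambda$ by \eqref{eq:root}. Throughout, $\varepsilon>0$ is small.

\emph{Part 4).} We first show that the prices in (A1) satisfy
\begin{equation}\label{eq:price}
v_k=\max_{m\ne n}\,(c_m^k-s_m)^+\quad\text{for all }n,k.
\end{equation}
Fix $n$ and call the right side $v'_k$. By (A1), $v'_k\le v_k$. Since $c_m^k\le s_m+v'_k$ for $m\ne n$, we also have
\[
\sum_{m\ne n}s_m+\sum_kv'_k\ge W(U\setminus\{n\})=\sum_{m\ne n}s_m+\sum_kv_k .
\]
So $v'=v$.

W.h.p.\ the conclusion of Lemma~\ref{lem:marg} holds and there is no $(x_0+\varepsilon,y_0+\varepsilon)$-conflict. Work on this event. Let $k$ be the best carrier of user $n$. If $h_n^k\le(x_0+\varepsilon)b$, then
\[
\frac{s_n}{\bar c_n}\ge\frac{1-\varepsilon}{x_0+\varepsilon}.
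\]
Otherwise, $h_m^k\le(y_0+\varepsilon)b$ for all $m\ne n$. By \eqref{eq:price} and Lemma~\ref{lem:marg},
\[
v_k\le\Delta(y_0-1+2\varepsilon)b=(x_0-1+2\Delta\varepsilon)b .
\]
In this case $\bar c_n\ge x_0b$, and $s_n\ge\bar c_n-v_k$ by (A1). Hence
\[
\frac{s_n}{\bar c_n}\ge1-\frac{x_0-1+2\Delta\varepsilon}{x_0}=\frac{1-2\Delta\varepsilon}{x_0}.
\]
As $\varepsilon$ is arbitrary, this proves the bound on $\mu$. Since $\ao\ge\mu$ by \eqref{eq:slack}, the other claims follow from parts 3) and 4) of Proposition~\ref{prop:main}.

\emph{Parts 1) and 2).} The ratios $\rho_n^k$, and so $\ao$, do not depend on the weights. Taking equal weights in part 4) gives $\ao\ge\alpha_1-\varepsilon$ w.h.p.

For the upper bound, apply Lemma~\ref{lem:pairs}(b) with $x=y\in(1,x_1)$. In any assignment, one of the two users does not get $k$. So w.h.p.\ $\ao\le(1+\varepsilon)/x$. Letting $x\uparrow x_1$ and $\varepsilon\downarrow0$ shows that $\ao\to\alpha_1$. The remaining claims follow from parts 1) and 4) of Proposition~\ref{prop:main}.

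\emph{Part 3).} Let $\kappa'$ maximize $\sum_nh_n^{\kappa'(n)}$. Apply \eqref{eq:slack}, Lemma~\ref{lem:marg} and part 4) with equal weights. W.h.p.\ $\alpha(\kappa')\ge a$ and $h_n^{\kappa'(n)}\ge(1-\varepsilon)b$ for all $n$. Then $\kappa'$ is feasible in step 2) for the true weights, so the output has total at least $(1-\varepsilon)b\sum_nw_n$.

Let $H_n=\max_kh_n^k$. By \eqref{eq:tail}, w.h.p.\ $H_n\le3^{1/\beta}b$ for all $n$. Also $\PP(H_n>(1+\varepsilon)b)\to0$. By Markov's inequality, the users with $H_n>(1+\varepsilon)b$ have total weight at most $\varepsilon\sum_nw_n$ w.h.p. Hence, w.h.p.,
\[
\sum_n\bar c_n\le(1+\varepsilon+3^{1/\beta}\varepsilon)\,b\sum_nw_n,
\]
and the claim follows.

\emph{Part 5).} Let $\kappa$ maximize the total. The lower bound on $\alpha(\kappa)$ follows from \eqref{eq:slack} and part 4). For the upper bound, fix $x\in(1,x_0)$. Choose $y>y_0$ with $x^\beta+y^\beta<1+2\lambda$, and take $\varepsilon$ with $(1+\Delta)\varepsilon<\Delta(y-y_0)$.

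Lemma~\ref{lem:pairs}(b) gives w.h.p.\ a conflict $(n,m,k)$ with $w_n=1$ and $w_m=\Delta$, in which the other gains of $n$ and $m$ are at most $(1+\varepsilon)b$. By Lemma~\ref{lem:pairs}(a) applied to $(x_0,y)$, w.h.p.\ $h_n^k\le x_0b$. Suppose $\kappa(n)=k$. Then \eqref{eq:slack} and Lemma~\ref{lem:marg} give $v_k=c_n^k-s_n\le(x_0-1+\varepsilon)b$. Therefore
\begin{align*}
c_m^{\kappa(m)}\ge s_m\ge c_m^k-v_k
&>\big(\Delta+\Delta(y-y_0)-\varepsilon\big)b\\
&>\Delta(1+\varepsilon)b .
\end{align*}
This is impossible, because $\kappa(m)\ne k$. So $\kappa(n)\ne k$ and $\alpha(\kappa)\le(1+\varepsilon)/x$. Let $\varepsilon\downarrow0$ and then $x\uparrow x_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:blind}}\label{app:blind}

\begin{proof}
Fix $\alpha\in(0,1)$, and call carrier $k$ \emph{good} for user $n$ if $\rho_n^k\ge\alpha$. Choose $\zeta>0$ with $2\zeta<(\alpha/2)^\beta$. By \eqref{eq:tail}, Chernoff's bound and a union bound, w.h.p.\ every user has some $h_n^k\ge b/2$ and at most $K^{1-2\zeta}$ values $h_n^k\ge\alpha b/2$. Then every user has at most $K^{1-2\zeta}$ good carriers. This property depends only on the initial sorted lists. We condition on initial lists that have it, and on the random bits of the rule.

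At \emph{stage} $r=K,\dots,1$ there are $r$ unserved users and $r$ idle carriers. Let $\mathcal F_r$ record the choices made so far, all gains of the served users, and all gains on the occupied carriers. It determines every list the rule has seen, and hence the user served at stage $r$.

Given $\mathcal F_r$, each unserved user's remaining gains are arranged uniformly at random over the idle carriers, independently across users. This holds at $r=K$ by (F1). It persists because the next carrier is determined by the served user's row, which is independent of the other rows, and only the entries of those rows on that carrier are revealed. In particular, at stage $r$ every other unserved user loses a uniformly random one of its $r$ remaining gains.

Let $A_r$ be the average number of good idle carriers among the unserved users at stage $r$, with $A_0=0$. Let $z_r$ be that number for the user served at stage $r$. For $r\ge2$,
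\[
\EE[A_{r-1}\mid\mathcal F_r]=\frac{(rA_r-z_r)(1-1/r)}{r-1}=A_r-\frac{z_r}r,
\]
and $A_0=A_1-z_1$. With $r_0=\lfloor K^\zeta\rfloor$, summing gives $\EE\sum_{r\le r_0}z_r/r=\EE A_{r_0}$. If the final assignment $\kappa$ has level at least $\alpha$, then $z_r\ge1$ for all $r$. Therefore
\begin{equation}\label{eq:harmonic}
\PP\big(\alpha(\kappa)\ge\alpha\big)\le\frac{\EE A_{r_0}}{\ln r_0}.
\end{equation}

It remains to bound $\EE A_{r_0}$. Let $j=\lceil2/\zeta\rceil$. Fix a user and $j$ entries of its initial list. For large $K$, the probability that at stage $r_0$ the user is unserved and still has all $j$ entries is at most
\[
\prod_{r=r_0+1}^K\Big(1-\frac jr\Big)\le\prod_{r=r_0+1}^K\Big(1-\frac1r\Big)^j=\Big(\frac{r_0}K\Big)^j .
\]
So the probability that some unserved user has at least $j$ good idle carriers at stage $r_0$ is at most
\[
K\big(K^{1-2\zeta}r_0/K\big)^j\le K^{1-\zeta j}\le1/K .
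\]
Since $A_{r_0}\le K$, we get $\EE A_{r_0}\le j+1$. By \eqref{eq:harmonic}, the conditional probability that $\alpha(\kappa)\ge\alpha$ is $O(1/\ln K)$, uniformly in the conditioning and in the rule. Thus $\alpha(\kappa)\to0$ in probability.

The claim on $\epsilon$-equilibria now follows from Proposition~\ref{prop:gap}. The claim on $\alpha^*$ follows because the output of $\delta$-OCSC has level at least $\alpha^*$.
\end{proof}

\end{document}
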